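# Sparse Online Regression in the Long Run: A Metastability Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated stochastic gradient descent takes one gradient step per observation and keeps the $k$ largest coordinates. We ask which model it selects when it is left running with a small constant stepsize. For Gaussian linear regression, we find the exact exponent of the lifetime of a support whose smallest coefficient is small relative to the noise. We then show that, for large $k$, sampling noise alone makes the algorithm consistent from every initial point. The required $k$ is far larger than the theory of hard thresholding suggests. With $s$ true variables and a large condition number $\kappa$, iterative hard thresholding needs $O(\kappa^2s)$ coordinates. Truncated stochastic gradient descent needs $(\Theta(\kappa))^s$ in the worst case, and we prove both the upper and the lower bound. Below this level the algorithm can abandon a perfect initial point and spend almost all of its time at estimates that are worse than zero.

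## 1 Introduction

We observe a stream of independent copies $(x_t,y_t)$ of a pair satisfying

$$y=x^{\mathrm T}\theta_*+\varepsilon, \tag{1.1}$$

where $\theta_*\in\mathbb R^p$ has $s$ nonzero entries and $\varepsilon$ has variance $\sigma^2$. Fan, Gong, Li & Sun (2018) proposed to estimate $\theta_*$ by truncated stochastic gradient descent (SGD),

$$\theta^{(t)}=\mathrm{Truncate}\big(\theta^{(t-1)}+\eta(y_t-x_t^{\mathrm T}\theta^{(t-1)})x_t,\;k\big). \tag{1.2}$$

Here Truncate retains the $k$ entries of largest magnitude, breaking ties by index. They start from an offline burn-in estimate and study $O(\eta^{-1}\log\eta^{-1})$ steps through an Ornstein–Uhlenbeck (O-U) approximation.

**The Long-Run Question** The stationary law of their O-U process is $\mathcal N(\theta_*,\frac{\eta\sigma^2}{2}I)$, whatever the design. This suggests that a variable survives truncation according to the size of its coefficient, and not according to how much it improves the fit. For correlated predictors these criteria disagree. *If (1.2) is left running, which model does it select?*

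For small $\eta$ the iterates have a limiting law $\pi_\eta$ that does not depend on the initial point. We call the algorithm *long-run consistent* if $\pi_\eta$ converges weakly to the point mass at $\theta_*$ as $\eta\to0$.

Let $k_*(s,\kappa)$ be the least integer such that every $k\ge k_*(s,\kappa)$ gives long-run consistency on all Gaussian problems with sparsity $s$ and condition number at most $\kappa$. Our main result (Corollary 4.2) is that, for $s\ge2$ and $\kappa$ above an absolute constant,

$$(c\kappa)^s\;\le\;k_*(s,\kappa)\;\le\;(C\kappa)^s, \tag{1.3}$$

where $c,C>0$ are absolute constants.

**Contributions**

(i) We compute lifetimes. A support with residual variance $v$ and sufficiently small least coefficient $\rho$ survives for $\exp\{(\rho^2/v+o(1))/\eta\}$ steps. See §2.

(ii) We prove consistency with one observation per step and no burn-in, under a condition on the dynamic range of the signal. We also prove it for all signals once $k\ge(C\kappa)^s$. See §3.

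(iii) We construct designs that give the matching lower bound. In them, the loss of the weakest true variable can be converted into the loss of successively stronger ones, and every step uses a cheapest available exit. See §4.

**Related Literature** Iterative hard thresholding, with full gradients and a stepsize of the order of the inverse smoothness constant, converges when $k\gtrsim\kappa^2s$ (Jain et al., 2014). Adaptive regularization reduces the requirement to $O(\kappa s)$ (Axiotis & Sviridenko, 2021). Nguyen et al. (2017) prove convergence of a stochastic version to a neighborhood of the solution, under contraction conditions that do not allow $\eta\to0$.

Recent online methods select the support from accumulated losses or gradients (Yang & Sun, 2026; Shen et al., 2026). Closest to our question, Zhou & Lin (2026) show that thresholding after every update can keep a true variable from entering, and they delay the thresholding in response. We know of no earlier work that determines whether the noise eventually repairs such failures.

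Our method belongs to the theory of Freidlin & Wentzell (2012), which Azizian et al. (2024) use to describe the long-run law of SGD on smooth objectives. The map (1.2) is discontinuous and its increments have only exponential tails, so we prove the estimates we need directly. Offsetting transition costs by the depths of intermediate states is an idea of Ellison (2000). Bellec et al. (2018) obtain a Gibbs law for a sparse training rule by injecting noise and rewiring at random. Our lower bound shows that (1.2) need not favor low risk in this way.

§2 develops the probabilistic tools, §3 proves consistency, §4 gives the lower bound, and §5 concludes. The proofs are in the Appendix.

## 2 Wells and Their Lifetimes

Throughout, the problem is fixed and $\eta\to0$.

**Assumption 2.1.**

(i) (Gaussian data) $x\sim\mathcal N(0,\Sigma)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma>0$.

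(ii) (Normalized predictors) $\Sigma$ has unit diagonal and extreme eigenvalues $0<\alpha\le\beta$. We put $\kappa=\beta/\alpha$.

(iii) (Sparsity) $\theta_*$ has support $S=\{1,\dots,s\}$ and magnitudes $0<a_1\le\dots\le a_s$, and $1\le s\le k<p$.

This assumption is in force for the rest of the paper. The state space $\mathcal X$ is the set of $k$-sparse vectors, and $U(z,\rho)$ denotes an open Euclidean ball in $\mathcal X$.

**Proposition 2.2.** For small $\eta$, the chain (1.2) has a unique invariant law $\pi_\eta$ and converges to it in total variation from every initial point. Moreover $\mathbb E\|\theta^{(t)}\|^2\le\|\theta^{(0)}\|^2+C$ and $\int\|\theta\|^2d\pi_\eta\le C$, with $C$ independent of $t$ and $\eta$.

For an index set $A$, let $\mathbb R^A$ be the space of vectors supported in $A$. Let $\theta_A$ minimize $\mathbb E(y-x^{\mathrm T}\theta)^2$ over $\mathbb R^A$. Write $v_A=\sigma^2+R_A$ for the minimum and $\rho_A=\min_{j\in A}|\theta_{A,j}|$.

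**Definition 2.3 (Wells).** A *spurious well* is a set $A$ with $|A|=k$, $S\not\subset A$ and $\rho_A>0$. The *true well*, denoted $*$, has center $\theta_*$, radius $\rho_*=a_1$ and variance $v_*=\sigma^2$. For a well $W$ of either kind:

- its *basin* is $U_W=U(\theta_W,\rho_W)$ and its *depth* is $d_W=\rho_W^2/v_W$;
- an *exit point* is $\theta_W$ with one coordinate of magnitude $\rho_W$ set to zero;
- it is *shallow* if $d_W\le1/(100\beta)$.

The support of a point of $U_W$ contains that of $\theta_W$. Hence distinct wells have disjoint basins.

**Theorem 2.4.** Start (1.2) at the center of a shallow well $W$. Let $\tau$ be the first time that a variable of $\mathrm{supp}(\theta_W)$ is absent from the iterate. Then $\eta\log\tau\to d_W$ in probability.

For the true well the exponent is $a_1^2/\sigma^2$. This is exactly what the O-U density predicts, although the exit occurs on the order of $\eta^{-1/2}$ standard deviations from the center. Shallowness ensures that eviction by a single extreme observation is not cheaper.

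### 2.1 Transition Costs and Stationary Mass

We say that $u$ *reaches $z$ at cost $c$* if for every $\gamma>0$ there are $\gamma'>0$ and $T<\infty$ with the following property. For small $\eta$, from every state within $\gamma'$ of $u$, the chain comes within $\gamma$ of $z$ in at most $T/\eta$ steps with probability at least $e^{-(c+\gamma)/\eta}$.

Costs add along consecutive moves, by the strong Markov property. An infimum of valid costs is a valid cost. If every point of a compact set reaches $z$ at cost $c$, a finite cover makes the estimate uniform on that set.

**Lemma 2.5.** Let $|A|=k$ and $u\in\mathbb R^A$. Then $u$ reaches $\theta_A$ at cost $0$, and $\theta_A$ reaches $u$ at cost $\|u-\theta_A\|^2/v_A$.

We say that a set $B$ *holds $z$ at depth $d$* if for every $d'<d$ there is a neighborhood of $z$ from which the chain stays in $B$ for $e^{d'/\eta}$ steps, with probability tending to one uniformly in the starting point.

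**Lemma 2.6.**

(a) Let $W$ be a well, $0<\rho\le\rho_W$ and $\rho^2\le v_W/(100\beta)$. Then $U(\theta_W,\rho)$ holds $\theta_W$ at depth $\rho^2/v_W$.

(b) Let $\theta^\circ$ be $\theta_*$ with its first $i-1$ coordinates set to zero, and put $\omega=\theta_*-\theta^\circ$. Suppose that $0<\rho\le a_i$ and $128\kappa\|\omega\|^2\le\rho^2\le\sigma^2/(100\beta)$. Then $U(\theta^\circ,\rho)$ holds every point of $U(\theta^\circ,\rho/4)$ at depth $\rho^2/(12\sigma^2)$.

**Lemma 2.7.** Let $F$ be bounded and disjoint from $B$. Suppose that every point of its closure reaches $z$ at cost $c$, and that $B$ holds $z$ at depth $d>0$. Then $\pi_\eta(F)\le e^{(c-d+o(1))/\eta}\pi_\eta(B)$.

A *route from $W_0$ to $z$* is a sequence of distinct wells $W_0,\dots,W_m$ with three properties:

- $W_1,\dots,W_m$ are shallow;
- for $i<m$, some exit point of $W_i$ reaches $\theta_{W_{i+1}}$ at cost $0$;
- some exit point of $W_m$ reaches $z$ at cost $0$.

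**Proposition 2.8.** Given such a route, let $B$ be disjoint from $U_{W_m}$ and hold $z$ at depth $d>0$. Then

$$\pi_\eta(U_{W_0})\le e^{(d_{W_0}-d+o(1))/\eta}\,\pi_\eta(B). \tag{2.1}$$

The intermediate wells do not appear in (2.1), and the risk may rise or fall along the route. We use routes toward $\theta_*$ in §3 and away from it in §4.

## 3 Achieving Consistency via Overparametrization

The first condition is of the size familiar from hard thresholding:

$$k-s\ge(\kappa-1)^2\max\{s,100\}. \tag{3.1}$$

**Lemma 3.1.** Let $|A|=k$ and $S\not\subset A$. Then

$$\rho_A^2\le\frac{(1-1/\kappa)^2R_A}{\alpha(k-s+1)},\qquad R_A\le\beta\sum_{j\in S\setminus A}a_j^2. \tag{3.2}$$

Under (3.1), we have $\rho_A^2/v_A<1/(100\beta)$, and replacing a variable of smallest coefficient by a suitable member of $S$ strictly decreases $R_A$.

The last assertion is the usual progress estimate for greedy selection with replacement; compare Shalev-Shwartz et al. (2010). Repeating the replacement gives a finite *descent sequence* from $A$ to a superset of $S$.

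By Lemma 2.5, a member of this sequence with $\rho_A=0$ is passed at cost $0$. The spurious wells on the sequence therefore form a route to $\theta_*$.

**Proposition 3.2.** Under (3.1), every neighborhood of the finite set of well centers has $\pi_\eta$-mass tending to one.

**Theorem 3.3.** The algorithm is long-run consistent in each of the following cases:

(i) condition (3.1) holds and $k-s\ge(\kappa-1)\|\theta_*\|^2/a_1^2$;

(ii) $s\ge2$ and $k-s\ge(600\kappa)^s$.

Case (i) allows $k=s$ for uncorrelated predictors, and $k=O(\kappa^2s)$ for signals with comparable magnitudes. Case (ii) makes no assumption on the magnitudes.

**Remark.** The noise is essential. With the population gradient in (1.2), the center of every spurious well is a locally attracting fixed point for all small $\eta$.

## 4 An Exponential Lower Bound

Put $c_0=10^{-5}$. We have not optimized the constants.

**Theorem 4.1.** Let $s\ge2$ and $p\ge2sk$. Suppose that $\theta_*$, $\sigma$ and a number $\bar\kappa$ satisfy

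$$a_{\ell+1}^2\le c_0\bar\kappa\,a_\ell^2\quad(\ell<s),\qquad 5s\le k\le c_0\bar\kappa\,\frac{a_s^2}{a_1^2},\qquad \sigma\ge\max\{a_s,100a_1\}.$$

Then there is a design with condition number at most $\bar\kappa$, and with independent true predictors, for which

$$\pi_\eta\big(\|\theta-\theta_*\|<a_1\big)\le\exp\Big\{-\frac{a_1^2/\sigma^2-o(1)}{\eta}\Big\}. \tag{4.1}$$

If also $k-s\ge\bar\kappa^2\max\{s,100\}$, then

$$\pi_\eta\big(\|\theta-\theta_*\|^2>ka_1^2\big)\to1. \tag{4.2}$$

For signals with $\|\theta_*\|\asymp a_s$, this shows that the term $\kappa\|\theta_*\|^2/a_1^2$ in Theorem 3.3(i) is sharp up to an absolute constant.

**Corollary 4.2.** For $s\ge2$ and $\bar\kappa\ge10^6$,

$$(10^{-5}\bar\kappa)^s<k_*(s,\bar\kappa)\le s+\lceil(600\bar\kappa)^s\rceil .$$

If $s\ge15$, there is a problem with condition number at most $\bar\kappa$, with $k=\lfloor(10^{-5}\bar\kappa)^s\rfloor$ and with $\mathrm{var}(x^{\mathrm T}\theta_*)\ge\sigma^2$, for which $\pi_\eta(\|\theta-\theta_*\|>2\|\theta_*\|)\to1$.

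By Proposition 2.2, these conclusions apply even when $\theta^{(0)}=\theta_*$.

### 4.1 The Design

Suppose that $x_\ell$ has been lost. A group of *masks* takes over the role of the stronger variable $x_{\ell+1}$, whose coefficient falls to zero. The masks are then displaced one at a time by *decoys*, which explain less but have larger coefficients because they are nearly collinear. Finally $x_\ell$ returns and all the decoy coefficients vanish. The missing variable is now $x_{\ell+1}$.

After changing signs of predictors, we may assume that $\theta_{*,j}=a_j$. Set

$$\delta=(144c_0\bar\kappa)^{-1/2},\qquad\varphi=\sqrt{1-\delta^2},\qquad\nu_\ell=\frac{a_\ell}{2\delta\sqrt k}.$$

The hypotheses give $\delta\le1/12$, $a_{\ell+1}\le a_\ell/(12\delta)$ and $\nu_s\ge6a_1$. Let $J$ be the first index with $\nu_J\ge2a_1$. Put

$$K=k-s,\qquad q=\lceil(K+1)/3\rceil,\qquad G=K+1-q,\qquad n=K+2-2q.$$

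Since $K\ge4k/5\ge8$, we have $2q\le K$, $q\le G\le2q$ and $n\ge K/3\ge k/4$.

Below, all variables not defined by a formula are independent standard Gaussians.

- **True predictors.** For $\ell\le J$, let $x_\ell=(h_\ell+h_\ell'+G^{-1/2}\sum_{i\le G}g_{\ell,i})/\sqrt3$. The variables $x_{J+1},\dots,x_s$ are new.
- **Decoys**, for $\ell\le J$. The *anchors* $w_{\ell,1},\dots,w_{\ell,q}$ are new variables. The *satellites* are $w_{\ell,q+i}=\varphi w_{\ell,i'}+\delta g_{\ell,i}$ for $i\le G$, where $i'\in\{1,\dots,q\}$ and $i'\equiv i\pmod q$.
- **Masks**, for $\ell<J$. Let $\bar m_\ell$ be $a_{\ell+1}x_{\ell+1}+a_\ell h_\ell/\sqrt3$, scaled to unit variance. Rotate $\bar m_\ell$ and $n-1$ new variables into orthonormal $m_{\ell,1},\dots,m_{\ell,n}$ with $\sum_im_{\ell,i}=\sqrt n\,\bar m_\ell$.
- **Booster.** Let $b=\delta h_J-\varphi(s-1)^{-1/2}\sum_{j\in S\setminus\{J\}}x_j$.

The predictors are the true ones, the decoys, the masks and the booster. They have unit variance, and there are at most $2sk$ of them. Independent null predictors fill the remaining coordinates.

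**Lemma 4.3.** This design has $\beta\le11$ and $\alpha\ge\delta^2/32$. In particular, $\kappa\le\bar\kappa$.

### 4.2 The Route Away from the Truth

We identify predictors with their indices. Let

$$Z=(S\setminus\{J\})\cup\{b\}\cup\{w_{J,1},\dots,w_{J,K}\}.$$

**Lemma 4.4.** The set $Z$ is a spurious well with $\rho_Z\ge2a_1$ and $v_Z\le2\sigma^2$. There is a route from the true well to $\theta_Z$ that does not contain $Z$.

## 5 Conclusion

The long-run behavior of truncated SGD depends on the smallest coefficient of each support. Enough overparametrization makes the true model dominate, but the worst-case amount is exponential in the sparsity.

Our results take $N\to\infty$ before $\eta\to0$ and concern horizons exponential in $1/\eta$. They do not address the tuning $\eta\asymp\log N/N$ of Fan et al. (2018). We also do not know whether $k_*(s,\kappa)$ is exponential in $s$ for every $\kappa>1$, since our construction needs $\kappa$ above a large constant.

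## A Deferred Proofs in §2

At a state $\theta$, write $r=y-x^{\mathrm T}\theta$ and $\zeta=rx$. The next state is $\theta^+=\mathrm{Truncate}(\theta+\eta\zeta,k)$. We first show that short moves are cheap, even when they change the support.

**Lemma A.1.** For every $R$ there is $\chi>0$ with the following property. If $\eta\le1$, the points $u,z\in\mathcal X$ have norm at most $R$, and $N\ge4\|u-z\|/\eta$, then

$$\mathbb P_u\big(\|\theta^{(N)}-z\|\le\eta/2\big)\ge\chi^N.$$

Consequently $u$ reaches $z$ at cost $C_R\|u-z\|$.

*Proof.* The pair $(x,r)$ has a nondegenerate Gaussian density $f_\theta$, which is continuous in $\theta$. The density of $\zeta$ at $w$ is at least $\int_1^2f_\theta(w/r,r)r^{-p}dr$. It is therefore bounded below when $\theta$ and $w$ are bounded.

Join $u$ to $z$ by first shrinking the coordinates outside $\mathrm{supp}(z)$ to zero and then moving in a straight line. This path lies in $\mathcal X$, has norm at most $R$, and has length at most $2\|u-z\|$. Mark points $z_0=u,\dots,z_N=z$ on it with spacing at most $\eta/2$.

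Suppose that $\|\theta^{(i)}-z_i\|\le\eta/2$. With conditional probability at least $\chi$, the point $\theta^{(i)}+\eta\zeta$ is within $\eta/4$ of $z_{i+1}$. Truncation is a nearest-point projection onto $\mathcal X$, so it moves this point by at most $\eta/4$. Thus $\|\theta^{(i+1)}-z_{i+1}\|\le\eta/2$, and induction finishes the proof. □

### A.1 Proof of Proposition 2.2

Truncation does not increase the norm. Hence, for small $\eta$,

$$\mathbb E\|\theta^+\|^2\le\|\theta\|^2-2\eta\theta^{\mathrm T}\Sigma(\theta-\theta_*)+O(\eta^2)(1+\|\theta\|^2)\le(1-\eta\alpha)\|\theta\|^2+C\eta\alpha.$$

Iterating gives the moment bounds.

Fix $R$ with $R^2>2C$. By Lemma A.1, from any state of norm at most $R$, the chain is within $\eta/2$ of $0$ after $N=\lceil4R/\eta\rceil$ steps with probability bounded below. From there, $\theta+\eta\zeta$ has a density bounded below on the ball of radius $\eta$. So the $(N+1)$-step transition laws from these states dominate a common nonzero measure.

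We use Harris' theorem in the following form (Hairer & Mattingly, 2011). Suppose that a kernel satisfies $PV\le\lambda V+L$ with $V\ge0$ and $\lambda<1$, and has such a minorization on $\{V\le R'\}$ for some $R'>2L/(1-\lambda)$. Then it has a unique invariant law and converges to it in total variation from every point.

Apply this to the $(N+1)$-step kernel with $V=\|\theta\|^2$. By uniqueness, the invariant law is also invariant for one step. The distance to it is nonincreasing in time, which gives convergence along all times. □

### A.2 Proof of Lemma 2.5

Put $e=y-x^{\mathrm T}\theta_A$. This variable is $\mathcal N(0,v_A)$ and uncorrelated with $x_A$, so it is independent of $x_A$. On $\mathbb R^A$, consider the two equations

$$\dot z=\mp\Sigma_{AA}(z-\theta_A).$$

We first treat a solution on $[0,T]$ none of whose $k$ coordinates vanishes. A starting state within a small distance $\gamma'$ of $z(0)$ then has support $A$. Let $\psi^{(t)}$ be SGD restricted to $A$, with that starting state and the same data.

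*Descending solutions.* The mean increment of $\psi$ is $-\eta\Sigma_{AA}(\psi-\theta_A)$. Stop $\psi$ when it leaves a fixed neighborhood of the path, so that $\zeta$ has bounded second moments. Doob's and Gronwall's inequalities give the first estimate below, and Chebyshev's inequality with a union bound gives the second:

$$\max_{t\le T/\eta}\|\psi^{(t)}-z(t\eta)\|\le C\gamma'+o_{\mathbb P}(1),\qquad\max_{t\le T/\eta}\eta\|\zeta_t\|=o_{\mathbb P}(1). \tag{A.1}$$

Both are uniform in the starting state. When both quantities are small, truncation always retains $A$, and $\theta^{(t)}=\psi^{(t)}$. Thus $z(0)$ reaches $z(T)$ at cost $0$.

*Ascending solutions.* Write $D=\psi-\theta_A$ and $\xi=x^{\mathrm T}D$, so that $r=e-\xi$. Tilt the law of each observation by

$$\exp(2\xi r/v_A)=\exp\{(2\xi e-2\xi^2)/v_A\}.$$

Given $x_A$, this is the likelihood ratio of $\mathcal N(2\xi,v_A)$ to $\mathcal N(0,v_A)$ for $e$. The law of $x_A$ is unchanged, and so is the conditional law of the other predictors given $(x_A,e)$.

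Under the tilt, the mean increment is $+\eta\Sigma_{AA}D$ and the moments of $\zeta$ remain locally bounded. Hence (A.1) holds for the ascending solution under the tilted law.

Since $2\eta\xi r\le\|D^+\|^2-\|D\|^2$, the product of the first $N$ likelihood ratios is at most $\exp\{(\|D_N\|^2-\|D_0\|^2)/(\eta v_A)\}$. Undoing the tilt on the event in (A.1) shows that $z(0)$ reaches $z(T)$ at cost

$$\big(\|z(T)-\theta_A\|^2-\|z(0)-\theta_A\|^2\big)/v_A.$$

*Vanishing coordinates.* By Lemma A.1 and approximation, we may assume that $u$ has $k$ nonzero coordinates. The descending solution from $u$ tends to $\theta_A$. Its coordinates are analytic and not identically zero, so they have finitely many zeros on $[0,T]$.

Use Lemma A.1 to bridge short time intervals around these zeros, and also the gap between $z(T)$ and $\theta_A$. For large $T$, the total added cost can be made arbitrarily small. This proves the first claim.

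For the second claim, traverse the same path backward. The distance to $\theta_A$ increases along it, so the costs of the ascending pieces sum to at most $\|u-\theta_A\|^2/v_A$. □

### A.3 Proof of Lemma 2.6

In (a), set $\theta^\circ=\theta_W$, $v=v_W$ and $\omega=0$. In (b), set $v=\sigma^2$. For $\theta\in U(\theta^\circ,\rho)$, put $D=\theta-\theta^\circ$, $\xi=x^{\mathrm T}D$ and $\xi'=x^{\mathrm T}\omega$.

In every case $r=e+\xi'-\xi$, where $e\sim\mathcal N(0,v)$ is independent of $(\xi,\xi')$. For a spurious well $A$, this uses $D\in\mathbb R^A$.

*Integrability.* We have $\mathrm{var}(r)\le v+4\beta\rho^2\le1.04v$ and $\|\zeta\|/\sqrt{\beta v}\le(r^2/v+\|x\|^2/\beta)/2$. By Cauchy–Schwarz,

$$\sup_{\theta\in U(\theta^\circ,\rho)}\mathbb E\exp\{0.45\|\zeta\|/\sqrt{\beta v}\}<\infty. \tag{A.2}$$

*One step.* Let $\Psi(\theta)=\min\{\|\theta-\theta^\circ\|,\rho\}^2$. If truncation retains $\mathrm{supp}(\theta^\circ)$, then $\|\theta^+-\theta^\circ\|\le\|D+\eta\zeta\|$. Otherwise some index outside $\mathrm{supp}(\theta)$ outranks an index of $\mathrm{supp}(\theta^\circ)$, which forces $\|D\|+2\eta\|\zeta\|\ge\rho$. In both cases

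$$\Psi(\theta^+)-\Psi(\theta)\le4\rho\eta\|\zeta\|. \tag{A.3}$$

Fix $0<\rho_0<\rho_1<\rho$ and $\lambda\in(0,1)$. Let $V=\exp\{\lambda\Psi/(\eta v)\}$, and suppose that $\|D\|\le\rho_1$. For small $\eta$, on the event $\|\zeta\|\le\eta^{-1/4}$ the set $\mathrm{supp}(\theta^\circ)$ is retained and

$$\Psi(\theta^+)-\Psi(\theta)\le2\eta\xi r+\eta^{3/2}.$$

The complementary event contributes $o(1)$ to $\mathbb EV(\theta^+)/V(\theta)$, by (A.2), (A.3) and $4\rho/v\le0.4/\sqrt{\beta v}$. Integrating out $e$ gives, uniformly in $\theta$,

$$\frac{\mathbb EV(\theta^+)}{V(\theta)}\le\Lambda(D)+o(1),\qquad\Lambda(D)=\mathbb E\exp\Big\{\frac{2\lambda\xi\xi'-2\lambda(1-\lambda)\xi^2}{v}\Big\}.$$

The ratio on the left is also uniformly bounded, by (A.2) and (A.3).

*Exit probability.* Suppose that $\sup\Lambda<1$ on $\rho_0\le\|D\|\le\rho_1$. Then for small $\eta$,

$$\mathbb EV(\theta^+)\le V(\theta)+Ce^{\lambda\rho_0^2/(\eta v)}\qquad\text{whenever }\|D\|\le\rho_1.$$

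By optional stopping, a chain started with $\|D\|\le\rho_0$ has $\|D\|>\rho_1$ at some time up to $N$ with probability at most

$$(1+CN)\exp\{-\lambda(\rho_1^2-\rho_0^2)/(\eta v)\}. \tag{A.4}$$

It remains to check the condition on $\Lambda$. Put $X=D^{\mathrm T}\Sigma D/v$, which lies in $[\alpha\rho_0^2/v,\,1/100]$.

In (a), $\Lambda=(1+4\lambda(1-\lambda)X)^{-1/2}$, so the condition holds. Let $\lambda\uparrow1$, $\rho_0\downarrow0$ and $\rho_1\uparrow\rho$ in (A.4).

In (b), take $\lambda=1/2$, $\rho_0=\rho/4$ and $\rho_1=\rho/2$. Then $4\omega^{\mathrm T}\Sigma\omega/v\le\alpha\rho^2/(32v)\le X/2$. The inequality $\xi\xi'-\xi^2/2\le\xi'^2-\xi^2/4$ and Cauchy–Schwarz give

$$\Lambda\le\{(1+X)(1-X/2)\}^{-1/4},$$

which is bounded away from one. The rate in (A.4) is $3\rho^2/(32\sigma^2)>\rho^2/(12\sigma^2)$. □

### A.4 Proof of Theorem 2.4

Lemma 2.6(a) gives the lower bound on $\tau$.

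For the upper bound, take an exit point of $W$, in which coordinate $j$ has been removed. Since $p>k$, within distance $\gamma$ of it there is a point $z$ with exactly $k$ nonzero coordinates and $z_j=0$. Every state close enough to $z$ lacks variable $j$.

Before time $\tau$, the chain lies in a space $\mathbb R^A$ with $\theta_A=\theta_W$ and $v_A=v_W$. By Lemmas 2.5 and A.1, every point of such a space reaches $z$ at cost $d_W+C\gamma$.

Fix $R$ and divide time into blocks of length $\lceil T/\eta\rceil$, with $T$ large enough. A block that begins before $\tau$, at a state of norm at most $R$, contains $\tau$ with conditional probability at least $e^{-(d_W+(C+1)\gamma)/\eta}$.

Consider the first $\lceil e^{(d_W+(C+2)\gamma)/\eta}\rceil$ blocks. By Proposition 2.2 and Markov's inequality, at least half of them begin at norm at most $R$, except with probability $O(R^{-2})$. Hence $\tau$ falls in one of these blocks with probability $1-O(R^{-2})-o(1)$. Let $R\to\infty$ and then $\gamma\to0$. □

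### A.5 Proofs of Lemma 2.7 and Proposition 2.8

*Proof of Lemma 2.7.* Fix a small $\gamma>0$. For a suitable $T$, put $N=\lceil T/\eta\rceil$ and $M=\lfloor e^{(d-\gamma)/\eta}/N\rfloor$. From every point of $F$, the chain is in $B$ at all the times $N,2N,\dots,MN$ with probability at least $\frac12e^{-(c+\gamma)/\eta}$.

For the stationary chain and $1\le j\le M$, define

$$E_j=\{\theta^{((M-j)N)}\in F,\ \ \theta^{(iN)}\in B\text{ for }M-j<i\le M\}.$$

These events are disjoint because $F\cap B=\emptyset$, and each implies $\theta^{(MN)}\in B$. Therefore $\pi_\eta(B)\ge\frac12Me^{-(c+\gamma)/\eta}\pi_\eta(F)$. Let $\gamma\to0$. □

*Proof of Proposition 2.8.* Each point in the closure of $U_W$ lies in some $\mathbb R^A$ with $\theta_A=\theta_W$ and $v_A=v_W$. By Lemma 2.5, it reaches every exit point of $W$ at cost $d_W$. Lemmas 2.6(a) and 2.7 now give

$$\pi_\eta(U_{W_i})\le e^{(d_{W_i}-d_{W_{i+1}}+o(1))/\eta}\pi_\eta(U_{W_{i+1}})\qquad(i<m),$$

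and $\pi_\eta(U_{W_m})\le e^{(d_{W_m}-d+o(1))/\eta}\pi_\eta(B)$. The exponents telescope. □

## B Deferred Proofs in §3

### B.1 Proof of Lemma 3.1

Let $\Delta=\theta_A-\theta_*$, so that $R_A=\Delta^{\mathrm T}\Sigma\Delta\ge\alpha\|\Delta\|^2$. By the normal equations, $\Sigma\Delta$ vanishes on $A$. Hence $\Delta$ agrees on $A$ with $(I-\Sigma/\beta)\Delta$, whose norm is at most $(1-1/\kappa)\|\Delta\|$.

The set $A\setminus S$ has at least $k-s+1$ elements, and $\Delta=\theta_A$ on it. This gives the first bound in (3.2). For the second, compare $\theta_A$ with the restriction of $\theta_*$ to $A$.

Under (3.1), the inequality $R_A<v_A$ gives

$$\frac{\rho_A^2}{v_A}\le\frac{(\kappa-1)^2}{\kappa\beta(k-s+1)}<\frac1{100\beta}.$$

Remove a variable of smallest coefficient from $A$, and call the remaining set $H$. Since $\Sigma$ has unit diagonal, $R_A\le R_H\le R_A+\rho_A^2$.

The vector $g=\Sigma(\theta_H-\theta_*)$ vanishes on $H$, and $\theta_H-\theta_*$ is supported in $H\cup S$. Thus

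$$R_H=g^{\mathrm T}(\theta_H-\theta_*)\le\|g_{S\setminus H}\|\sqrt{R_H/\alpha}.$$

Some $i\in S\setminus H$ therefore has $g_i^2\ge\alpha R_H/s$. Optimizing over that coordinate alone gives

$$R_{H\cup\{i\}}\le R_H-g_i^2\le R_A+\rho_A^2-\alpha R_A/s.$$

The unit diagonal implies $\alpha\ge1/\kappa$. Then (3.1) and (3.2) give $\rho_A^2<\alpha R_A/s$. □

### B.2 Proof of Proposition 3.2

Fix $R$, a small $\gamma>0$, and a set $A$ of size $k$. Let $F$ consist of the points of $\mathbb R^A$ that have norm at most $R$ and lie at distance at least $\gamma$ from every well center.

Let $W$ be the first spurious well on the descent sequence from $A$, or the true well if there is none. Every point of $F$ reaches $\theta_W$ at cost $0$. By Lemma 2.6(a), $U(\theta_W,\gamma)$ holds $\theta_W$ at positive depth. So Lemma 2.7 gives $\pi_\eta(F)\to0$.

There are finitely many sets $A$, and $\pi_\eta(\|\theta\|>R)\le C/R^2$. □

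### B.3 Proof of Theorem 3.3

Condition (3.1) holds in both cases. By Proposition 3.2, it suffices to show that $\pi_\eta(U_A)\to0$ for each spurious well $A$. Put $\bar a_\ell=\min\{a_\ell,\sigma/(10\sqrt\beta)\}$.

(i) By (3.2), $\rho_A^2\le(\kappa-1)\|\theta_*\|^2/(k-s+1)<a_1^2$. Together with $d_A<1/(100\beta)$, this gives $d_A<\bar a_1^2/\sigma^2$. The ball $U(\theta_*,\bar a_1)$ holds $\theta_*$ at depth $\bar a_1^2/\sigma^2$. Apply Proposition 2.8 to the descent route.

(ii) Put $P_\ell=\sum_{l\le\ell}\bar a_l^2$, and let $j$ be the largest index in $S\setminus A$. Let $i\le j$ be the largest index with $\bar a_i^2\ge128\kappa P_{i-1}$. It exists because $P_0=0$.

We have $P_i\le2\bar a_i^2$, and $P_\ell\le129\kappa P_{\ell-1}$ for $i<\ell\le j$. Also

$$\frac{R_A}{v_A}\le\min\Big\{1,\frac{\beta}{\sigma^2}\sum_{\ell\le j}a_\ell^2\Big\}\le\frac{100\beta P_j}{\sigma^2}.$$

For $s\ge2$ we have $2400\kappa(129\kappa)^{s-1}\le(600\kappa)^s$. So (3.2) yields

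$$d_A\le\frac{200\kappa(129\kappa)^{s-1}\bar a_i^2}{\sigma^2(k-s+1)}<\frac{\bar a_i^2}{12\sigma^2}. \tag{B.1}$$

For $\ell<i$ we have $\bar a_\ell<\bar a_i$, and so $\bar a_\ell=a_\ell$. Thus Lemma 2.6(b) applies with this $i$, with $\rho=\bar a_i$ and with $\|\omega\|^2=P_{i-1}$.

Follow the descent sequence from $A$ until the first set $A'$ that contains $\{i,\dots,s\}$. This set is not $A$, because $j\notin A$. Since $R_{A'}\le\beta\|\omega\|^2$,

$$\|\theta_{A'}-\theta^\circ\|\le(\sqrt\kappa+1)\|\omega\|\le2\rho/\sqrt{128}<\rho/4.$$

So $U(\theta^\circ,\rho)$ holds $\theta_{A'}$ at depth $\bar a_i^2/(12\sigma^2)$. Every support in this ball contains $\{i,\dots,s\}$, so the ball is disjoint from the basins of the earlier wells. Proposition 2.8 and (B.1) give $\pi_\eta(U_A)\to0$. □

## C Deferred Proofs in §4

### C.1 Proof of Lemma 4.3

Consider the auxiliary family consisting of:

- the true predictors;
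- the variables $h_\ell$ and $g_{\ell,i}$;
- the anchors, the new variables used for the masks, and the null predictors.

Its covariance $\Gamma$ is block diagonal. In a nontrivial block, $x_\ell$ has a correlation vector of norm $\sqrt{2/3}$ with the orthonormal variables $h_\ell,g_{\ell,1},\dots,g_{\ell,G}$. Thus the spectrum of $\Gamma$ lies in $[1-\sqrt{2/3},\,1+\sqrt{2/3}]$.

Undo the rotation in each group of masks. This preserves the spectrum of $\Sigma$. The predictors that are not in the auxiliary family are now the $\bar m_\ell$, the booster and the satellites.

Each of these is a multiple of its own auxiliary variable ($h_\ell$, $h_J$ or $g_{\ell,i}$) plus a combination of true predictors or anchors. The multiple lies in $[\delta,1]$. For $\bar m_\ell$, it is at least $a_\ell/(2a_{\ell+1})\ge6\delta$. The covariance is therefore $M^{\mathrm T}\Gamma M$, where

$$M=\begin{pmatrix}I&L\\0&E\end{pmatrix}$$

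and $E$ is diagonal with entries in $[\delta,1]$.

Each anchor has at most two satellites. Each true predictor occurs in at most one $\bar m_\ell$, and the booster's column of $L$ is supported on the true predictors and has norm at most one. Hence $LL^{\mathrm T}\preceq2I$.

It follows that $\|M\|\le1+\sqrt2$ and $\|M^{-1}\|\le(1+\sqrt2)/\delta$, which give the stated bounds on $\beta$ and $\alpha$. Finally, $352/\delta^2=50688\,c_0\bar\kappa<\bar\kappa$. □

### C.2 Proof of Lemma 4.4

Let $u_\ell$ be $\theta_*$ with coordinate $\ell$ set to zero. Then $u_1$ is an exit point of the true well. We pass from $u_\ell$ to $u_{\ell+1}$ for each $\ell<J$.

The regression function can be written as

$$x^{\mathrm T}\theta_*=\sum_{j\ne\ell,\ell+1}a_jx_j+\mu_\ell\sum_{i\le n}m_{\ell,i}+\frac{a_\ell}{\sqrt{3G}}\sum_{i\le G}g_{\ell,i}+\frac{a_\ell}{\sqrt3}h_\ell', \tag{C.1}$$

where

$$\mu_\ell=\Big(\frac{a_{\ell+1}^2+a_\ell^2/3}{n}\Big)^{1/2}\le\frac{3a_{\ell+1}}{\sqrt k}\le\frac{\nu_\ell}2<a_1. \tag{C.2}$$

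The variables on the right of (C.1), together with the anchors of level $\ell$, are orthonormal. Least squares fits can therefore be read off from (C.1).

The first $q+i$ decoys of level $\ell$ span the anchors and $g_{\ell,1},\dots,g_{\ell,i}$. In the projection onto this span, each satellite has coefficient $a_\ell/(\delta\sqrt{3G})$. Each anchor has $-\varphi$ times the sum of the coefficients of its satellites. If $i\ge q$, every anchor has a satellite, and so

$$\text{every decoy coefficient has magnitude at least }\frac{\varphi a_\ell}{\delta\sqrt{3G}}\ge\nu_\ell. \tag{C.3}$$

All the sets below have exactly $k$ elements, because $n+2q=K+2$.

*Step 1: masking.* The point $u_\ell$ is supported in

$$(S\setminus\{\ell\})\cup\{m_{\ell,1},\dots,m_{\ell,n}\}\cup\{w_{\ell,1},\dots,w_{\ell,2q-1}\}.$$

By Lemma 2.5, it reaches the least squares fit on this set at cost $0$. The terms of (C.1) that involve $h'_\ell$ and $g_{\ell,q},\dots,g_{\ell,G}$ are orthogonal to the whole set. The other terms lie in the span of its members other than $x_{\ell+1}$. Hence $x_{\ell+1}$ has coefficient zero in the fit.

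*Step 2: displacement.* For $0\le i<n$, let

$$A_{\ell,i}=(S\setminus\{\ell,\ell+1\})\cup\{m_{\ell,i+1},\dots,m_{\ell,n}\}\cup\{w_{\ell,1},\dots,w_{\ell,2q+i}\}.$$

The fit of Step 1 is supported in $A_{\ell,0}$, so it reaches $\theta_{A_{\ell,0}}$ at cost $0$.

On $A_{\ell,i}$, the true predictors have coefficients $a_j$, the masks have coefficient $\mu_\ell$, and the decoys satisfy (C.3). By (C.2), $A_{\ell,i}$ is a spurious well whose smallest coefficient is attained at every mask. It is shallow because $\mu_\ell<\sigma/100$ and $\beta\le11$.

For $i<n-1$, removing $m_{\ell,i+1}$ gives an exit point supported in $A_{\ell,i+1}$. This point reaches $\theta_{A_{\ell,i+1}}$ at cost $0$.

*Step 3: return of $x_\ell$.* Removing the last mask from $A_{\ell,n-1}$ gives an exit point supported in

$$(S\setminus\{\ell+1\})\cup\{w_{\ell,1},\dots,w_{\ell,K+1}\}.$$

The variable $x_{\ell+1}$ is orthogonal to this set, so the fit on it is $u_{\ell+1}$. The exit point thus reaches $u_{\ell+1}$ at cost $0$.

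*The final well.* After the levels $1,\dots,J-1$ we arrive at $u_J\in\mathbb R^Z$, which reaches $\theta_Z$ at cost $0$. So the true well, followed by the wells $A_{\ell,i}$ in order, is a route to $\theta_Z$. None of the $A_{\ell,i}$ contains $b$, so $Z$ is not on the route.

The span of $Z$ is the orthogonal sum of the spans of $\{x_j:j\in S\setminus\{J\}\}$, of $h_J$, and of its $K\ge2q$ decoys. The decoy coefficients again satisfy (C.3). We also have

$$h_J=\delta^{-1}\Big(b+\varphi(s-1)^{-1/2}\sum_{j\in S\setminus\{J\}}x_j\Big).$$

So $b$ has coefficient $a_J/(\sqrt3\delta)$, and each remaining true predictor has coefficient $a_j+\varphi a_J/(\delta\sqrt{3(s-1)})$. All these magnitudes are at least $\nu_J\ge2a_1$. Finally, comparison with $u_J$ gives $v_Z\le\sigma^2+a_J^2\le2\sigma^2$. □

### C.3 Proof of Theorem 4.1

Recall that $d_*=a_1^2/\sigma^2$. Since $100\beta(2a_1)^2\le\sigma^2$, Lemmas 2.6(a) and 4.4 show that $U(\theta_Z,2a_1)$ holds $\theta_Z$ at depth $4a_1^2/v_Z\ge2d_*$. Proposition 2.8 gives

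$$\pi_\eta(U_*)\le e^{(-d_*+o(1))/\eta},$$

which is (4.1).

Under the additional hypothesis, (3.1) holds. The true well is shallow, so $U_*$ holds $\theta_*$ at depth $d_*$. For any spurious well $A$, Proposition 2.8 applied to the descent route gives

$$\pi_\eta(U_A)\le e^{(d_A-d_*+o(1))/\eta}\pi_\eta(U_*)\le e^{(d_A-2d_*+o(1))/\eta}.$$

By Proposition 3.2, the mass therefore concentrates at the centers of spurious wells with $d_A\ge2d_*$. Such a well has $\rho_A^2\ge2a_1^2$, and hence

$$\|\theta_A-\theta_*\|^2\ge2(k-s+1)a_1^2>1.6\,ka_1^2.$$

This proves (4.2). □

### C.4 Proof of Corollary 4.2

The upper bound is Theorem 3.3(ii).

For the lower bound, put $Q=c_0\bar\kappa\ge10$. Take $a_\ell^2=Q^{\ell-1}$, $k=\lfloor Q^s\rfloor$ and $\sigma=\max\{a_s,100\}$. Then $k\ge10^s\ge5s$, so Theorem 4.1 applies and consistency fails at this $k$. Hence $k_*(s,\bar\kappa)\ge k+1>Q^s$.

Now let $s\ge15$. Then $\sigma=a_s$, so $\mathrm{var}(x^{\mathrm T}\theta_*)=\|\theta_*\|^2\ge\sigma^2$. The inequality $Q^s\ge10^{s-12}\bar\kappa^2$ gives the additional hypothesis of Theorem 4.1. Finally, $\|\theta_*\|^2\le Q^s/9\le ka_1^2/8$, so (4.2) implies the last claim. □
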